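# Minimax regret in bandit problems with finite-state reference policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state policy chooses its actions from the rewards it has received, so a learner with bandit feedback loses track of the policy's state as soon as it deviates. Feige, Koren, and Tennenholtz showed that the minimax regret over $T$ rounds against $k$ such policies with $S$ states is $O(\sqrt{kS}\,T\log\log T/(\log T)^{1/4})$ and $\Omega(T/(\log T)^{3/2})$, and they left the gap open. We show that it is $\Theta(T\sqrt{\log S}/\log T)$ whenever $2\le k\le\sqrt T$ and $(\log T)^2\le S\le T^{c/(\log\log T)^2}$. The lower bound uses an oblivious adversary and two policies that remember only their last reward. The upper bound comes from an algorithm that keeps a guessed state only while it meets an aspiration level. The upper bound also holds for smaller $S$, where we narrow the gap but do not close it.

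## I. Introduction

A decision maker is often given several candidate controllers and asked to do nearly as well as the best one. If the advice of every controller is always available, regret of order $\sqrt T$ is possible even with arbitrary rewards and bandit feedback [1]. Many controllers, however, have an internal state driven by their own rewards. After one deviation, the decision maker no longer knows what such a controller would advise.

Feige, Koren, and Tennenholtz [8] formalized this problem. They proved that sublinear regret is possible, but that the regret per round can decay only as a power of $\log T$. They placed the power between $1/4$ and $3/2$. Their upper bound is vacuous once $S$ reaches $\sqrt{\log T}$, and their lower bound does not grow with $S$. We know of no published improvement of either bound.

Arguments over many time scales have been used in several related problems. In [5], [11], and [2], a random scale is used to predict averages of an arbitrary sequence, and the algorithm of [8] combines a random scale with reward thresholds. In [4], a multiscale random walk gives a lower bound for bandits with switching costs. The lower bound of [8] adapts that walk, which resembles the tree noise used in private counting [7]. In [9], the switching-cost rate is sharpened by giving more weight to observations near a switch. Our algorithm also weights observations in this way.

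In this paper we determine the minimax regret up to absolute constants for all $S$ from polylogarithmic to nearly polynomial in $T$. In this range the power of $\log T$ is one, so neither bound of [8] is tight.

For the lower bound, we hide the best policy's advantage in tree noise, as in [4], [8]. The new step is to make the advantage rotate with the noise. The evidence available at different scales then telescopes instead of adding up.

For the upper bound, we turn any algorithm into a slightly better one. The rewards of the given algorithm set an aspiration level, in the sense of Simon [12]. A guessed state is dropped when its cumulative shortfall becomes large, as in a cumulative-sum test [10]. With harmonic weights, the error of this test is a truncated Hilbert transform, whose mean square does not grow with the number of scales.

Section II reviews the problem and states the main result. Section III proves the lower bound. Section IV develops and analyzes the algorithm, and Section V concludes.

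## II. The bandit problem with finite-state policies

### A. Regret objective

Before play, an adversary fixes a reward in $[0,1]$ for each of finitely many actions in each of $T$ rounds. In each round the learner picks an action and sees only its reward.

A *policy with $S$ states* consists of an initial state, a map from states to actions, and a map from the current state and reward to the next state. It is *reactive* if its states are the actions and the next action depends only on the last reward.

The learner knows $T$ and is given $k$ policies. Its *regret* is the largest total reward of one of these policies, followed from the first round, minus its own expected total reward. Let $\mathcal R(T,k,S)$ be the minimax regret for the worst set of $k$ policies with $S$ states.

### B. Minimax rate

Logarithms are natural unless marked, and constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

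**Theorem 1 (Minimax regret).** *There is an absolute constant $c>0$ such that, for all sufficiently large $T$, all $2\le k\le\sqrt T$, and all $(\log T)^2\le S\le T^{c/(\log\log T)^2}$,*
$$\mathcal R(T,k,S)=\Theta\!\left(\frac{T\sqrt{\log S}}{\log T}\right).$$

Theorem 1 follows from Theorems 2 and 7 below. It says that regret grows as the square root of the number of bits of memory in a policy. For example, $S\approx e^{\sqrt{\log T}}$ gives regret $\Theta(T/(\log T)^{3/4})$.

## III. A bound on optimal performance

**Theorem 2 (Lower bound).** *Let $T$ be sufficiently large and $(\log T)^2\le S\le T$. There are two reactive policies on $S$ actions against which every learner has regret $\Omega(T\sqrt{\log S}/\log T)$ on some fixed reward sequence.*

We construct $S$ random sequences, called *tracks*, and show that the learner cannot find the one that has an advantage. We then encode the tracks as policies.

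### A. The tracks

Fix a sufficiently small absolute constant $\gamma\le1/10$, and take $T$ large in terms of $\gamma$. Constants in $O(\cdot)$ do not depend on $\gamma$. Set
$$L=\lceil\log_2(T+1)\rceil,\quad M=\lceil\sqrt L/\gamma\rceil,\quad \alpha=2\pi/M,\quad \omega=e^{\alpha\sqrt{-1}},$$
$$\eta=\gamma\sqrt{(\log S)/L}\le\gamma,\qquad \kappa=C_1\eta\alpha^2,$$
where the absolute constant $C_1$ is chosen in Lemma 3.

The noise is built from the densities
$$p(z)=\frac1{\pi\cosh z},\qquad p(z,\chi)=p(z)\frac{1+\chi\tanh z}2=\frac{e^{\chi z}}{2\pi\cosh^2z},$$
where $z\in\mathbb R$ and $\chi=\pm1$. The density $p$ has mean zero and variance $\pi^2/4$. Write $P=p^{\otimes3}$ and $s=2\tanh z-\chi$. Then $|s|\le3$, and Taylor's theorem and the definition of $\chi$ give
$$e^{\delta s-\delta^2}\le\frac{p(z-\delta,\chi)}{p(z,\chi)}\le e^{\delta s},\qquad \mathbb E[s\mid z]=\mathbb E[\chi\mid z]=\tanh z.\tag{1}$$

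There are $M$ *special* tracks, indexed by $\mathbb Z_M$, and $S-M$ *plain* tracks. Special track $0$ is the *reference*.

Tracks take values on a complete binary tree with $L$ levels. Each vertex $v$ gives each track $x$ three increments $\Delta^v(x)=(\Delta^v_0,\Delta^v_1,\Delta^v_2)(x)$. If $v_1,v_2$ are the children of $v$, the values satisfy
$$V_{v_i}(x)=V_v(x)+\Delta_i^v(x)+\Delta_0^{v_i}(x).$$

Some vertices are *active*, and these have an integer phase $\theta_v$. At an active vertex the *position* of track $x$ is $\zeta=\eta\omega^{x+\theta_v}$ if $x$ is special, and $\zeta=0$ if $x$ is plain. The root is active with phase $0$, and a track's value there is $\operatorname{Re}\zeta+\Delta_0$.

Increments are generated from the root down, with fresh randomness at each vertex. An active vertex is *regular* with probability $1-\kappa$ and *split* otherwise.

**Regular vertex.** Draw independent pairs $(z_i,\chi_i)$, $i=0,1,2$, from $p(z,\chi)$. Put
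$$\phi_0=\chi_1+\chi_2,\qquad \phi_1=\chi_1+2\chi_2-\chi_0,\qquad \phi_2=\chi_2-\chi_0.$$
A track at position $\zeta$ receives
$$\Delta_0=z_0+\operatorname{Re}\big(\zeta(\omega^{\phi_0}-1)\big),\qquad \Delta_i=z_i+\operatorname{Re}\big(\zeta(\omega^{\phi_i}-\omega^{\phi_0})\big),\quad i=1,2.$$
Let $P_\zeta$ be the density of this vector. The children are active, with $\theta_{v_i}=\theta_v+\phi_i$.

**Split vertex.** Define $\psi_\zeta$ by
$$\kappa P(y)(1+\psi_\zeta(y))=\big(P-(1-\kappa)P_\zeta\big)\big(y-(\operatorname{Re}\zeta,0,0)\big).\tag{2}$$
Draw $X,X'$ independently from $P$. Each track picks one of the two, called its *class*, and receives that vector minus $(\operatorname{Re}\zeta,0,0)$. A uniformly random half of the plain tracks, rounded down, picks $X$. Each special track independently picks $X$ with probability $(1+\psi_\zeta(X)-\psi_\zeta(X'))/2$. All descendants are inactive.

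**Inactive vertex.** All tracks receive the same vector, drawn from $P$.

By induction, $V_v(x)-\Delta_0^v(x)-\operatorname{Re}\zeta$ is the same for all tracks at an active vertex. Hence at a regular vertex a track's value exceeds the plain value by $\operatorname{Re}(\zeta\omega^{\phi_0})$. At and below a split vertex, its value depends only on its class.

**Lemma 3 (Law of a single track).** *For a suitable $C_1$ the construction is well defined. On a subtree with an active root, the increment vectors of any one track are independent with density $P$, whatever its position.*

*Proof.* At a regular vertex $\Delta=z+\delta$, where
$$\delta=-\alpha\operatorname{Im}\zeta\cdot(\chi_1+\chi_2,\ \chi_2-\chi_0,\ -\chi_0-\chi_1)+O(\eta\alpha^2).$$
By (1), $P_\zeta(y)/P(y)=1+\sum_i\mathbb E[\delta_is_i]+O(\eta^2\alpha^2)$. Here the $\chi_i$ are independent with means $t_i=\tanh y_i$, and $s_i=2t_i-\chi_i$. The leading part of $\delta_i$ does not involve $\chi_i$, and
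$$t_0(t_1+t_2)+t_1(t_2-t_0)+t_2(-t_0-t_1)=0.$$
Thus $P_\zeta/P=1+O(\eta\alpha^2)$ uniformly. Choose $C_1$ so that this error is at most $\kappa/10$.

A shift by $\operatorname{Re}\zeta$ changes $P$ by a factor between $e^{-\eta}$ and $e^\eta$. So (2) gives $|\psi_\zeta|\le1/2$, and the picking probabilities are valid. It also gives $\int P\psi_\zeta=0$, so the vector picked by a special track has density $P(1+\psi_\zeta)$. By (2), the mixture of the regular and split rules has density exactly $P$.

For plain tracks and inactive vertices the density is $P$ by construction. Since it is $P$ conditionally on all previously generated vertices, independence follows. ∎

### B. The likelihood of a sequence of switches

Consider an auxiliary game in which the learner visits the vertices in preorder: a vertex, then its first subtree, then its second. The learner starts on a uniformly random plain track. At each vertex it sees the value of its track. It then stays, or switches to a uniformly random different track.

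A *record* for the subtree of an active vertex $v$ specifies the vertices after which a switch occurs and the difference of the observed values along each edge. Fix a record with at least one switch, and choose the successive tracks as follows.

- The first and last tracks have prescribed positions $\zeta$ and $\zeta'$ at $v$. Position $0$ means an independent, uniformly random plain track.
- The intermediate tracks are independent and uniform over all $S$ tracks.

Let $\Lambda_v(w;\zeta,\zeta')$ be the joint density of the recorded differences and of the first track's increment $\Delta_0^v=w$, on the event that consecutive tracks differ. Every active vertex has the same set of positions, so $\Lambda_v$ does not depend on $\theta_v$. Write $\Lambda_v=\Lambda_v^{\rm reg}+\Lambda_v^{\rm spl}$ according to the type of $v$.

For a record without switches, define $\Lambda_v$ in the same way with a single track. By Lemma 3, it then does not depend on the position.

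**Lemma 4 (Likelihood bounds).** *For a sufficiently large absolute constant $C_2$, let*
$$R_1=20e^{\eta/\alpha},\qquad R_{j+1}=R_j\exp\big(C_2(\eta^2+\eta\alpha)+4R_j^2M/S\big).$$
*Suppose the subtree of $v$ has $j$ levels and its record contains a switch. Let $D=\zeta'-\zeta$, and let $\nu$ be the number of nonzero entries of $(\zeta,\zeta')$. The following statements hold:*

1. *$\Lambda_v^{\rm reg}(w;0,0)$ is proportional to $p(w)$ as a function of $w$;*
2. *$\Lambda_v^{\rm spl}(w;\zeta,\zeta')\le9\,\Lambda_v^{\rm spl}(w+\operatorname{Re}\zeta;0,0)$;*
3. *$\displaystyle\Lambda_v^{\rm reg}(w;\zeta,\zeta')\le R_j^{\nu}\,\Lambda_v^{\rm reg}(w;0,0)\exp\Big(-\frac{\operatorname{Im}D}{2\alpha}+\frac{\operatorname{Re}D}2\tanh w\Big)$.*

*Proof.* If both end tracks are plain, then $w=z_0$. The pair $(z_0,\chi_0)$ affects the recorded differences only by subtracting $\chi_0$ from both children's phases. A cyclic relabeling of the intermediate special tracks undoes this shift and preserves their law. This proves statement 1.

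For statement 2, fix all values in the subtree and replace the last track by a uniformly random plain track. With probability at least $1/3$, the new track has the same class as the old one and differs from its predecessor. Replace the first track in the same way. When both replacements succeed, the recorded differences are unchanged and $w$ increases by $\operatorname{Re}\zeta$. This proves statement 2.

We prove statement 3 by induction on $j$. It is trivial when $\nu=0$, so assume $\nu\ge1$. At a leaf the ratio of the two densities is at most $2e^{O(\eta\alpha)}\le3$, and the choice of $R_1$ suffices.

*Decomposition.* Let $j>1$ and $R=R_{j-1}$. The visit has three segments. Segment $0$ is the decision just after $v$, and segments $1$ and $2$ are the children's subtrees. Let $\zeta_0=\zeta,\zeta_1,\zeta_2,\zeta_3=\zeta'$ be the positions at $v$ of the tracks held at the segment boundaries. At most two of these tracks are intermediate, and we condition on their positions.

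Put $D_i=\zeta_{i+1}-\zeta_i$ and $d_i=\operatorname{Re}D_i$. If segment $i$ contains a switch, let $\nu_i$ count the nonzero entries of $(\zeta_i,\zeta_{i+1})$. Otherwise $D_i=0$, and we set $\nu_i=0$.

Let $o_i$ be the recorded difference from $v$ to $v_i$. The conditional density is
$$I=(1-\kappa)\,G\sum_\chi p(w-\delta_0,\chi_0)\prod_{i=1}^2\int p(o_i-w_i-\delta_i,\chi_i)\,\Lambda_{v_i}(w_i;\zeta_i\omega^{\phi_i},\zeta_{i+1}\omega^{\phi_i})\,dw_i.\tag{3}$$
Here $\delta_0=\operatorname{Re}(\zeta_0\omega^{\phi_0}-\zeta_0)$ and $\delta_i=\operatorname{Re}(\zeta_i\omega^{\phi_i}-\zeta_0\omega^{\phi_0})$, so
$$(\delta_0,\delta_1,\delta_2)=(0,\ d_0,\ d_0+d_1)+O(\eta\alpha).\tag{4}$$
The factor $G$ is $1$ if segment $0$ has no switch. Otherwise it is the probability that the two tracks of that segment differ.

Averaging over the identities of plain tracks preserves the product form in (3). Indeed, each factor depends on its two end tracks only through their positions and whether they coincide. Coincidences between consecutive independent uniform plain tracks are independent events.

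Let $I^0$ and $G^0$ denote $I$ and $G$ when all four positions are zero.

*The children.* Suppose child $i$ contains a switch. We have
$$\operatorname{Im}(D_i\omega^{\phi_i})=\operatorname{Im}D_i+\alpha\phi_id_i+O(\eta\alpha^2).$$
By induction, the regular part of $\Lambda_{v_i}$ in (3) is therefore at most its value at positions $(0,0)$ times
$$R^{\nu_i}\exp\Big(-\frac{\operatorname{Im}D_i}{2\alpha}+\frac{d_i}2(\tau_i-\phi_i)+O(\eta\alpha)\Big),\tag{5}$$
where $\tau_i=\tanh w_i$.

For the split part, apply statement 2, shift $w_i$, and use (1). Replacing the child's positions by $(0,0)$ then costs a factor of at most $9e^{3\eta}$ in the integral, and costs nothing if $\nu_i=0$. Since $R\ge20e^{\eta/\alpha}$, the factor (5) covers this cost for any $|\tau_i|\le1$. On the split part we choose $\tau_i=\tanh(o_i-w_i)$.

For a child without a switch, Lemma 3 lets us replace its position by $0$ at no cost.

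*Cancellation.* Combining (1), (4), and (5) gives
$$\frac I{I^0}\le\frac G{G^0}\,R^{\nu_1+\nu_2}\exp\Big(-\frac{\operatorname{Im}(D_1+D_2)}{2\alpha}+O(\eta\alpha)\Big)\,\mathbb Ee^{\Xi},$$
$$\Xi=d_0s_1+(d_0+d_1)s_2+\tfrac12\sum_{i=1}^2d_i(\tau_i-\phi_i),$$
where $s_i=2\tanh(o_i-w_i)-\chi_i$. The expectation is under the probability law proportional to the integrand of $I^0$, with each child's type included as a variable.

Let $t_i=\mathbb E\chi_i$. Then $t_0=\tanh w$, and (1) gives $t_i=\mathbb Es_i=\mathbb E\tanh(o_i-w_i)$ for $i=1,2$.

If child $i$ contains a switch, then also $\mathbb E\tau_i=t_i$. On the split part, $\tau_i=\tanh(o_i-w_i)$ by our choice. On the regular part, statement 1 shows that $w_i$ has density proportional to $p(w_i)p(o_i-w_i)$, so $w_i$ and $o_i-w_i$ have the same law.

Substituting the definitions of $\phi_1$ and $\phi_2$ yields
$$\mathbb E\Xi=d_0(t_1+t_2)+\tfrac12(d_1+d_2)t_0.$$
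Since $|\Xi|=O(\eta)$, Hoeffding's lemma gives $\mathbb Ee^\Xi\le e^{\mathbb E\Xi+O(\eta^2)}$. Moreover, $G/G^0\le2$, and $G=G^0$ when $\nu_0=0$. The size of $R$ therefore gives
$$G/G^0\le R^{\nu_0}\exp\Big(-\frac{\operatorname{Im}D_0}{2\alpha}+d_0\big(\tfrac12t_0-t_1-t_2\big)\Big).$$
Multiplying these bounds,
$$I\le I^0R^{\nu+2b}\exp\Big(-\frac{\operatorname{Im}D}{2\alpha}+\frac{\operatorname{Re}D}2\tanh w+O(\eta^2+\eta\alpha)\Big),$$
where $b$ is the number of intermediate boundary tracks that are special.

*Averaging.* Let $n\le2$ be the number of intermediate boundary tracks. The mean of $R^{2b}$ is $(1-M/S+R^2M/S)^n$, while $\Lambda_v^{\rm reg}(w;0,0)\ge(1-M/S)^nI^0$. Removing the conditioning thus costs a factor of at most $(1+2R^2M/S)^2$. The definition of $R_j$ absorbs this factor and the error term. ∎

**Corollary 5 (Special tracks are rarely held).** *For every strategy in the auxiliary game and every vertex, the learner is on a special track at that vertex with probability at most $1/10$.*

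*Proof.* The parameters satisfy
$$\eta/\alpha\le\sqrt{\log S},\qquad L(\eta^2+\eta\alpha)=O(\gamma^2\log S),\qquad LM=O(S^{3/4}/\gamma).$$
While $R_j\le S^{1/10}$, the terms $4R_j^2M/S$ sum to $o(1)$. For small $\gamma$ and large $T$, induction on $j$ gives $R_L\le S^{1/10}$. By Lemma 4, at the root,
$$\Lambda(w;0,\zeta')\le S^{1/5}\Lambda(w;0,0).$$

We may assume that the strategy is deterministic and never switches once it reaches the given vertex. The observations then determine the record. With no switch, the last track is plain. With $K\ge1$ switches, the joint density of the observations and the last position $\zeta'$ is $(S/(S-1))^K\Lambda(w;0,\zeta')$ times the fraction of tracks at $\zeta'$. The posterior odds of a special last track are therefore at most $S^{1/5}M/(S-M)=o(1)$. ∎

### C. From tracks to policies

*Proof of Theorem 2.* Identify rounds $2,\dots,T$ with the first $T-1$ vertices in preorder. Let $\lambda=1/(20\sqrt L)$, and let $h(V)$ be $1/2+\lambda V$ clipped to $[0,1]$.

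As in [8], each reward will encode the next action. Let $a_2,\dots,a_{T+1}$ be independent uniform bijections from tracks to the actions $\{1,\dots,S\}$. In round $t\ge2$, action $a_t(x)$ pays
$$\tfrac12\big(Y_t(x)+a_{t+1}(x)/S\big),$$
where, given the values, the $Y_t(x)$ are independent Bernoulli variables with means $h(V_t(x))$. Both policies play the action congruent modulo $S$ to $2S$ times their last reward. They start at actions $1$ and $2$, respectively.

In round $1$, a uniformly chosen one of these two actions pays $a_2(0)/(2S)$. Every other action pays $a_2(x)/(2S)$ for one uniformly random plain track $x$. Thus one policy follows the reference from round $2$ on.

A learner that plays the encoded action stays on its track. Any other action moves it to a uniformly random different track. The encoded actions it sees are uniform and independent of the values and of its past tracks. With probability at least $1/2$ its first action is not the chosen one, and conditionally on this it plays a randomized strategy in the auxiliary game. By Corollary 5, in each round it is on a special track with probability at most $0.6$.

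Fix a round, and let $V$ be the value of a fixed plain track. By Lemma 3, $V$ has mean zero and variance at most $5L$, and the reference value is distributed as $V+\eta$. Chebyshev's inequality gives $\Pr[|V|>9\sqrt L]<0.1$, so
$$\mathbb Eh(V+\eta)-\mathbb Eh(V)\ge0.9\lambda\eta.$$

If the path from the root contains no split vertex, the learner's value exceeds $V$ by at most $\eta$, and only on a special track. Otherwise the excess is at most $\|X-X'\|_1$ for the vectors of the split vertex. This second case contributes $O(L\kappa)=O(\gamma^2\eta)\le0.1\eta$ in expectation. Hence the learner's expected value of $h$ is at most $\mathbb Eh(V)+0.7\lambda\eta$.

The encoding term has the same mean for the learner and the reference. The expected regret is therefore at least
$$0.1\lambda\eta(T-1)-1=\Omega\big(T\sqrt{\log S}/\log T\big).$$
Some realization of the rewards gives at least this regret. ∎

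**Remark 6 (Oblivious rewards).** The authors of [8] also study a *hidden bandit* model with adaptively chosen decoy rewards, and note that lower bounds there need not transfer to finite-state policies. In Theorem 2 all rewards are fixed in advance, and every track is a sequence of states of the given policies.

## IV. An algorithm based on aspiration levels

**Theorem 7 (Upper bound).** *There is an absolute constant $c>0$ such that, for sufficiently large $T$, $2\le k\le\sqrt T$, and $2\le S\le T^{c/(\log\log T)^2}$, some learner has regret $O(T\sqrt{\log S}/\log T)$.*

### A. Routines

We first compete with one policy whose current state is unknown. An *environment* assigns a reward and a next state to each round and each of $S$ states. The learner picks a state in each round and observes these two quantities. A policy and a reward sequence define such an environment. A *trajectory* is a sequence of states that follows the transitions.

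**Definition 1 (Good routine).** A *routine* of length $N$ is a randomized rule for playing $N$ consecutive rounds that uses no earlier observations. It is *$\epsilon$-good* if, in every environment, its expected average reward is at least that of every trajectory minus $\epsilon$.

Suppose we have an $\epsilon$-good *base routine* of length $N$, with $0<\epsilon\le1$. We build a better routine from it. Call a block of $N$ rounds a *slot*. Every call of the base routine fills one slot and uses fresh randomness.

### B. Trials and searches

For a large absolute constant $C_3$, set
$$m=\lceil80\log S\rceil,\qquad J=32+\Big\lceil\frac{C_3}{\epsilon\sqrt m}\Big\rceil,\qquad \beta=\frac{\epsilon J}{16}.$$
Let $U_1=0$. For $g=1,\dots,m$, let $A_g$ be the least power of two that is at least $\max\{1,U_g/\epsilon\}$, and put
$$B_g=2^JA_g,\qquad U_{g+1}=2B_g+U_g.$$
Then $U_g\le\epsilon A_g$, $B_g<A_{g+1}$, and $J/2\le\sum_{i=A_g}^{B_g-1}1/i\le J$.

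We define searches and trials recursively. Search $g$ takes $U_g$ slots and returns a state. Search $1$ returns a uniformly random state.

**Trial $g$** with center $u$ and radius $\ell\in\{A_g+1,\dots,B_g\}$ occupies slots $u-\ell,\dots,u+\ell-1$.

1. Run the base routine in each slot before $u+A_g-U_g$. Let $\hat b_t$ be its average reward in slot $t$.
2. Run search $g$ in the next $U_g$ slots.
3. From slot $u+A_g$, follow the trajectory of the returned state, with average reward $x_t$ in slot $t$. After slot $u+j$, compute the shortfall
$$Z_j=\sum_{i=A_g}^{j}\frac{\hat b_{u-i}+\epsilon-x_{u+i}}i.$$
If $Z_j>\beta$, the trial *fails*, and the base routine is run in all remaining slots.

**Search $g+1$** performs trial $g$ with radius $B_g$, except that it keeps following the trajectory after a failure. It then accepts the trajectory with probability $1/4$ if the trial failed and $1/2$ otherwise. On acceptance, it follows the trajectory for $U_g$ more slots and returns the resulting state. On rejection, it runs search $g$ afresh and returns that state.

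**The improved routine** lasts $H=\lceil100B_m/\epsilon\rceil$ slots. With probability $32/33$ it runs the base routine throughout. Otherwise it draws $(g,\ell)$ with probability proportional to $\ell w_{g,\ell}$, where
$$w_{g,\ell}=\frac1{\ell(\ell-1)}\quad(A_g<\ell<B_g),\qquad w_{g,B_g}=\frac1{B_g-1}.$$
It then tiles the slots with copies of trial $g$ of radius $\ell$, using a uniformly random offset. It plays arbitrarily in the incomplete tiles at the two ends.

### C. Performance

**Lemma 8 (Improvement step).** *The improved routine is $0.995\epsilon$-good, and*
$$\log H=O\big(\sqrt{\log S}/\epsilon+\log S\cdot\log(2/\epsilon)\big).$$

The proof needs a discrete form of the oscillation inequality for the Hilbert transform [3]. We include a proof for completeness, using the standard decomposition of [6].

**Lemma 9 (Oscillation bound).** *Let $r:\mathbb Z\to[0,1]$ be periodic, and let $\|\cdot\|$ be the root mean square over a period. Define*
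$$K_{a,b}(u)=\sum_{a\le i<b}\frac{r_{u+i}-r_{u-i}}i,\qquad K^*_g=\max_{A_g\le\ell\le B_g}|K_{A_g,\ell}|.$$
*Then $\sum_g\|K_g^*\|^2=O(1)$.*

*Proof.* At frequency $\xi\in[-\pi,\pi]$, the Fourier multiplier taking $r$ to $K_{a,b}$ has modulus
$$2\Big|\sum_{a\le i<b}\frac{\sin i\xi}i\Big|=O\Big(\min\Big\{\frac{b-a}a,\ b|\xi|,\ \frac1{a|\xi|},\ 1\Big\}\Big).\tag{6}$$
The first two bounds hold term by term, the third follows by summation by parts, and the fourth by splitting the sum at $1/|\xi|$. Put $\Phi_g=K_{A_g,B_g}$. By (6), the squared multipliers of the $\Phi_g$ have bounded sum, so Parseval's identity gives $\sum_g\|\Phi_g\|^2=O(1)$.

Let $\mathcal A_\ell$ average a sequence over the shifts $-\ell,\dots,\ell$. The multipliers of $\mathcal A_\ell$ and $1-\mathcal A_\ell$ are $O(\min\{1,1/(\ell|\xi|)\})$ and $O(\min\{1,\ell|\xi|\})$, respectively. For a power of two $\ell\in[A_g,B_g]$, write
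$$K_{A_g,\ell}=\Phi_g-\mathcal A_\ell\Phi_g+\big[\mathcal A_\ell K_{A_g,\ell}-(1-\mathcal A_\ell)K_{\ell,B_g}\big].$$
The bracket has multiplier $O(\min\{\ell|\xi|,1/(\ell|\xi|)\})$, so its squared norms sum to $O(1)$ over all such $g$ and $\ell$. The Hardy–Littlewood maximal inequality gives $\|\sup_\ell|\mathcal A_\ell\Phi_g|\|=O(\|\Phi_g\|)$. This proves the claim when $\ell$ is restricted to powers of two.

For $2^j\le\ell<2^{j+1}$, the interval $[2^j,\ell)$ is a disjoint union of dyadic intervals, at most one of each length $2^{j-n}$. Fix $n$, and sum $\|K_{a,b}\|^2$ over all $j\ge n$ and all dyadic $[a,b)\subset[2^j,2^{j+1})$ of length $2^{j-n}$. By (6) and Parseval's identity, this sum is
$$O\Big(2^n\sup_\xi\sum_j\min\{2^{-n},\,2^j|\xi|,\,(2^j|\xi|)^{-1}\}^2\Big)=O\big((n+1)2^{-n}\big).$$
The square roots are summable in $n$, and the triangle inequality completes the proof. ∎

*Proof of Lemma 8.* Since $A_{g+1}\le6B_g/\epsilon$, we have $B_m\le(6\cdot2^J/\epsilon)^m$. This gives the bound on $H$.

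Fix an environment and a reference trajectory on the $H$ slots. For the analysis, extend both periodically, letting the last transition lead to the reference's initial state. Write $\langle\cdot\rangle$ for the average over a period.

Let $r_t$ be the reference's average reward in slot $t$, and let $b_t=\mathbb E\hat b_t$. The slack $e_t=b_t+\epsilon-r_t$ is nonnegative. With $\bar e=\langle e\rangle$, running the base routine throughout has regret $\epsilon-\bar e$ per slot.

*Noise.* For trial $g$ with center $u$ and radius $B_g$, define
$$N_g(u)=K_g^*(u)+\max_{A_g\le j<B_g}\Big|\sum_{i=A_g}^j\frac{\hat b_{u-i}-b_{u-i}}i\Big|+\frac2{A_g}.$$
The $\hat b_t$ are independent, so Doob's inequality bounds the mean of the middle term by $\sqrt{2/A_g}$. Lemma 9 and the Cauchy–Schwarz inequality give
$$\mathcal E:=\sum_g\langle\mathbb EN_g\rangle=O(\sqrt m).$$
Choose $C_3$ so that $33\mathcal E\le\epsilon mJ/16$. We will twice use the identity
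$$\hat b_{u-i}+\epsilon-r_{u+i}=e_{u-i}+(\hat b_{u-i}-b_{u-i})+(r_{u-i}-r_{u+i}).\tag{7}$$

*Failures.* Let $F_g(u)$ be the probability that this trial fails. Let $F_g^*(u)$ be the same probability given that its search returns the reference's state. In that case (7) gives
$$\max_jZ_j\le N_g(u)+\sum_{i=A_g}^{B_g-1}\frac{e_{u-i}}i.$$
The search is independent of the $\hat b_{u-i}$, so Markov's inequality yields
$$\sum_g\langle F_g^*\rangle\le(\mathcal E+mJ\bar e)/\beta.\tag{8}$$

Let $q_g(t)$ be the probability that search $g$, ending just before slot $t$, returns the reference's state. Then $q_1=1/S$. For $t=u+B_g+U_g$, the acceptance rule gives
$$q_{g+1}(t)\ge\tfrac12\big(1-\tfrac12F_g^*(u)\big)q_g(u+A_g)+\tfrac12\big(1+\tfrac12F_g(u)\big)q_g(t).$$
Taking logarithms, using concavity, and averaging over $u$,
$$\langle\log q_{g+1}\rangle\ge\langle\log q_g\rangle+\tfrac12\langle F_g\rangle\log\tfrac32-\tfrac12\langle F_g^*\rangle\log2.$$
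Since $q_{m+1}\le1$, summing over $g$ gives
$$\sum_g\langle F_g\rangle\le5\log S+2\sum_g\langle F_g^*\rangle.\tag{9}$$

*Regret within a trial.* For $A_g\le i<B_g$, let $\rho_{g,i}$ be the expected regret of trial $g$ in slot $u+i$, averaged over $u$. It is the same for every radius $\ell>i$.

Let $u+j$ be the last slot in which the trajectory is followed. Then $Z_j\le\beta+2/A_g$, so (7) and $e\ge0$ give
$$\sum_{i=A_g}^j\frac{r_{u+i}-x_{u+i}}i=Z_j-\sum_{i=A_g}^j\frac{\hat b_{u-i}+\epsilon-r_{u+i}}i\le\beta+N_g(u).$$
After a failure, each remaining slot has conditional expected regret at most $\epsilon$. Therefore
$$\sum_i\frac{\rho_{g,i}}i\le\beta+\langle\mathbb EN_g\rangle+\epsilon J\langle F_g\rangle.$$
Summing over $g$ and applying (8) and (9),
$$2\epsilon m+\sum_{g,i}\frac{\rho_{g,i}}i\le2\epsilon m+m\beta+33\mathcal E+5\epsilon J\log S+32mJ\bar e\le mJ\Big(\frac\epsilon4+32\bar e\Big).\tag{10}$$
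The last step holds because each of the first four terms is at most $\epsilon mJ/16$.

*Regret of the tiling.* Let $Q_{g,\ell}$ be the expected regret of trial $g$ with radius $\ell$, summed over its slots and averaged over its center. Step 1 costs at most $\epsilon(\ell+A_g)$, and step 2 costs at most $U_g\le\epsilon A_g$. Hence
$$Q_{g,\ell}\le\epsilon\ell+2\epsilon A_g+\sum_{i=A_g}^{\ell-1}\rho_{g,i}.$$
The incomplete tiles cover at most $4\ell$ slots, and fewer than $2\ell$ centers give trials that cross the end of the period. So the tiling has regret at most $Q_{g,\ell}/(2\ell)+6B_m/H$ per slot.

The weights satisfy $\sum_{\ell>i}w_{g,\ell}=1/i$ for $A_g\le i<B_g$. In particular, $W:=\sum_{g,\ell}\ell w_{g,\ell}\ge mJ/2$. By (10), the mean of $Q_{g,\ell}/(2\ell)$ under the random choice of $(g,\ell)$ is at most
$$\frac\epsilon2+\frac1{2W}\Big(2\epsilon m+\sum_{g,i}\frac{\rho_{g,i}}i\Big)\le\frac{3\epsilon}4+32\bar e.$$
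The improved routine thus has regret per slot at most
$$\tfrac{32}{33}(\epsilon-\bar e)+\tfrac1{33}\big(0.75\epsilon+32\bar e+0.06\epsilon\big)<0.995\epsilon.\qquad∎$$

*Proof of Theorem 7.* Any routine of length one is $1$-good. Iterating Lemma 8 gives, for each $\epsilon\in(0,1]$, an $\epsilon$-good routine of length $N$ with
$$\log N=O\big(\sqrt{\log S}/\epsilon+\log S\cdot\log^2(2/\epsilon)\big).\tag{11}$$
Take $\epsilon=C\sqrt{\log S}/\log T$. If $C$ is large and $c$ is small, then $N\le T^{1/4}$ for all large $T$.

Divide time into blocks of length $N$, and treat the routines for the $k$ policies as $k$ arms. Drawing their randomness in advance fixes the reward of every arm in every block. Over $n$ rounds with fixed rewards in $[0,1]$, the Exp3 algorithm has expected regret at most $2.63\sqrt{nk\log k}$ against the best arm [1, Corollary 3.2]. Running it on the blocks gives total regret at most
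$$\epsilon T+N+2.63\sqrt{TNk\log k}=O\big(T\sqrt{\log S}/\log T\big).\qquad∎$$

Theorem 7 matches Theorem 2 on their common range, which proves Theorem 1.

**Remark 10 (Larger state spaces).** Applying (11) with an arbitrarily small fixed $\epsilon$ shows that regret $o(T)$ is achievable whenever $S=T^{o(1)}$ and $k\le\sqrt T$.

## V. Conclusion

We showed that the minimax regret against finite-state policies under bandit feedback is $\Theta(T\sqrt{\log S}/\log T)$ for $(\log T)^2\le S\le T^{c/(\log\log T)^2}$. The rate is the same for two reactive policies as for $\sqrt T$ general ones. This closes the gap of [8] throughout that range. It also rules out any general bound of the form $S^{o(1)}T/(\log T)^{1+\delta}$ with $\delta>0$.

Our results do not determine the rate at the two ends of the range. For fixed $k,S\ge3$, Theorem 7 and the lower bound of [8] place it between $T/(\log T)^{3/2}$ and $T/\log T$. Our construction needs at least about $\sqrt{\log T}$ tracks to conceal its phase, so it does not apply there. For $S$ polynomial in $T$, Theorem 2 still holds, but our algorithm needs more time scales than the horizon provides.
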